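# The Memory of Deterministic Tests for Comparing Two Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who repeatedly receives two probabilistic forecasts can rank their authors by the likelihood ratio. Kavaler and Smorodinsky showed that this test finds the informed expert whenever the experts' measures are mutually singular, and that it is decisive after boundedly many sizeable disagreements. The test carries a real number from one period to the next. We ask how far these results survive if the tester has only $S_t$ memory states in period $t$ and updates them deterministically. A test that succeeds on every mutually singular pair exists if and only if $\sum_t 1/S_t<\infty$. If there are $d$ outcomes and all forecasts lie above a fixed positive floor, the criterion becomes $\sum_t S_t^{-2d/(d+1)}<\infty$. When the series diverges, no test beats a coin toss in the worst case. Finally, for binary forecasts in $[\gamma,1-\gamma]$ with fixed $0<\gamma\le 1/3$, decisiveness in finite time at accuracy $\epsilon$ takes $\Theta\big(\epsilon^{-3/2}\sqrt{\log(1/\epsilon)}\big)$ states. For unrestricted binary forecasts we determine this number up to a factor of order $\sqrt{\log(1/\epsilon)}$.

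## 1. Introduction

Consider a farmer who subscribes to two weather services and keeps a running grade that says which of them she trusts more. Each evening she looks at yesterday's grade, at the two forecasts and at the weather, and writes down a new grade. She keeps no other record. How many different grades does she need? Is a fixed scale enough, or must the scale become finer as time passes?

Kavaler and Smorodinsky [12] call such a grading a *cardinal comparison test*. They show that three axioms (anonymity, error-freeness and reasonableness) essentially single out the normalized likelihood ratio, which they call the *finite derivative test*. The farmer can run this test, provided that she can write down arbitrary real numbers. It has two guarantees that we would like to retain on a finite scale:

**Identification** - If the experts' measures are mutually singular and one of them is correct, the test eventually settles on the correct one.

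**Decisiveness** - After a bounded number of sizeable disagreements, the test has settled on the correct expert with high probability.

We determine how much memory each guarantee needs. As in [12], tests are deterministic and *universal*, meaning that a single test must serve all pairs of experts. Our lower bounds allow the tester to use her memory in any way, to consult the calendar for free, and to perform unlimited computation within each period.

### 1.1. Results

Suppose that the tester has finitely many states in each period, and at most $S_t$ for all large $t$. We show that identification is possible exactly when the series in the following table converges.

| Forecasts | Series | Critical growth of $S_t$, up to logarithms |
|---|---|---|
| unrestricted | $\sum_t S_t^{-1}$ | $t$ |
| two outcomes, fixed positive floor | $\sum_t S_t^{-4/3}$ | $t^{3/4}$ |
| $d$ outcomes, fixed positive floor | $\sum_t S_t^{-2d/(d+1)}$ | $t^{(d+1)/(2d)}$ |

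No regularity of $(S_t)$ is assumed. When the series converges, an anonymous test that remembers only its last grade identifies the informed expert. With high probability it also stays close to the finite derivative test at all dates (Theorem 1). When the series diverges, the worst-case probability of success of every test is at most one half (Theorem 2).

The fractional exponents have a simple source. Before the outcome is realized, the tester in effect chooses $d$ grades, one for each outcome, and she can make the rounding errors cancel on average. With $k$ nearby grades she has $k^d$ ways to do so. We construct an unevenly spaced scale that exploits this, and prove that no use of memory does better. When forecasts may approach zero, the advantage disappears.

Decisiveness at a fixed accuracy $\epsilon$ needs only a bounded memory. For binary forecasts in $[\gamma,1-\gamma]$, where $0<\gamma\le1/3$, the optimal number of states has order $\epsilon^{-3/2}\sqrt{\log(1/\epsilon)}$. The lower bound holds however many disagreements the tester is allowed to wait for. For unrestricted binary forecasts, $O(\epsilon^{-3/2}\log(1/\epsilon))$ states suffice (Theorem 3).

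### 1.2. Related literature

*Comparing experts.* Comparative tests were introduced by Al-Najjar and Weinstein [1] and Feinberg and Stewart [7], and studied axiomatically in [11, 12]. The decisiveness theorem of [12] builds on Fudenberg and Levine [8]. These papers do not limit the tester's memory.

*Testing with finite memory.* Cover [6] showed that four states and a calendar suffice to distinguish two known coins in the limit. Hellman and Cover [10] solved the time-invariant randomized problem, and [3] surveys the field. Managoli and Prabhakaran [14] let an adversary choose each sample's distribution from one of two fixed sets. Braverman, Garg and Woodruff [4] and Braverman, Garg and Zamir [5] prove polynomial lower bounds on the number of states needed to detect a small bias from few tosses.

In these testing problems the hypotheses are built into the machine. In ours they are part of the input and change every period. The difference matters: for the two known coins $\frac12\pm\frac\epsilon2$, a counter with $O(\epsilon^{-1}\log(1/\epsilon))$ states is decisive, which is far below the bound of Theorem 3. To our knowledge, the criteria above and the order in Theorem 3 are new.

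*Counting and rounding.* The closest work to our unrestricted case is Wang's linear lower bound for deterministic approximate counting [16]. Our Proposition 1, like that proof, averages over a threshold. Barmpalias, Lewis-Pye and Teutsch [2] obtain a summability criterion for betting strategies confined to prescribed, evenly spaced grids.

We borrow several other tools. Lemma 3 tracks the mean distance between two independent copies of a process, which is the "spread" used by Paterson et al. [15] to bound the overhang of a stack of blocks. Proposition 3 uses dynamic programming arguments of the kind familiar from gambling theory [13]. Lemma 4 uses the farthest-point ordering of Gonzalez [9].

## 2. Model

In each period $t=1,2,\dots$ two experts announce forecasts $p_t,q_t$ over $\Omega=\{1,\dots,d\}$, where $d\ge2$. An outcome $\omega_t\in\Omega$ is then realized. We fix a floor $\gamma\in[0,1/d)$ and require all forecasts to lie in
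$$\Delta_\gamma=\{p\in\Delta(\Omega):\ p(i)\ge\gamma\text{ for all }i\}.$$
The case $\gamma=0$ is the model of [12]. Throughout,
$$\alpha=\begin{cases}1,&\gamma=0,\\[2pt] \dfrac{2d}{d+1},&\gamma>0.\end{cases}$$

A *plan* assigns a pair of forecasts in $\Delta_\gamma$ to every finite sequence of outcomes. Every pair of forecasting strategies with values in $\Delta_\gamma$ induces a plan, and every plan arises in this way. A plan determines two measures on $\Omega^\infty$, given by
$$f(\omega^t)=\prod_{u\le t}p_u(\omega_u),\qquad g(\omega^t)=\prod_{u\le t}q_u(\omega_u).$$
It is *singular* if $f$ and $g$ are mutually singular. Put
$$\ell_t=\log\frac{p_t(\omega_t)}{q_t(\omega_t)},\qquad X_t=\sum_{u\le t}\ell_u,\qquad \sigma(x)=\frac1{1+e^{-x}}.$$
Up to a shift of the index, the finite derivative test is $\mathcal D_t=\sigma(X_t)$. Under $f$, the process $e^{-X_t}$ is a nonnegative supermartingale, so $X_t$ converges in $(-\infty,\infty]$. For a singular plan the limit is $+\infty$ almost surely.

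We measure disagreement by the squared Hellinger distance,
$$h_t=1-\sum_i\sqrt{p_t(i)q_t(i)}\ \ge\ \tfrac18\|p_t-q_t\|_1^2,\qquad H_t=\sum_{u\le t}h_u .$$

### 2.1. A test with finite memory

**Definition 1.** A *test* consists of finite sets $M_0=\{m_0\},M_1,M_2,\dots$ and arbitrary maps $\varphi_t:M_{t-1}\times\Delta_\gamma^2\times\Omega\to M_t$ and $\psi_t:M_t\to[0,1]$. Its state and its rank are
$$m_t=\varphi_t(m_{t-1},p_t,q_t,\omega_t),\qquad T_t=\psi_t(m_t).$$
Given positive integers $S_t$, the test *has memory* $(S_t)$ if $|M_t|\le S_t$ for all large $t$. It is *recursive* if every $\psi_t$ is injective.

A rank above $\frac12$ favors the first expert. A recursive tester, like the farmer, remembers nothing but her last rank.

### 2.2. Desirable properties

A test is *anonymous* if exchanging the two experts replaces $T_t$ by $1-T_t$.

**Definition 2.** A test is *identifying* if $f(T_t\to1)=g(T_t\to0)=1$ for every singular plan.

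In the terminology of [12, Appendix A], an identifying test is ideal with respect to every pairwise mutually singular set.

**Remark 1.** The axioms of [12] cannot hold exactly with finite memory. Suppose that the experts always agree after some history that both consider possible. Reasonableness then forces the limit rank to favor the expert with the higher likelihood. However, two first periods with small log-likelihood ratios $x<x'$ must lead to the same state. A second period with log-likelihood ratio $-(x+x')/2$, followed by agreement, gives a contradiction. We therefore ask only that a test approximate $\mathcal D$.

## 3. An identifying test

We begin with the scale on which the tester records her score.

**Lemma 1.** *There is $C=C(\gamma,d)$ with the following property. For every $\rho\in(0,1]$ there is a symmetric set $G_\rho\subset\mathbb R$, containing $0$, with at most $C\rho^{-1/\alpha}$ points in each unit interval. There is also a rule, odd in $z$, that assigns to $\pi\in\Delta_\gamma$ and $z\in\mathbb R^d$ a vector $v\in G_\rho^d$ with*
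$$\max_i|v_i-z_i|^2\le\rho,\qquad |\pi\cdot(v-z)|\le\rho. \tag{1}$$

*Proof.* For $\gamma=0$, take $G_\rho=\rho\mathbb Z$ and round toward zero.

For $\gamma>0$, let $B=\lceil1/\gamma\rceil$ and let $k$ be the least positive integer with $(B+1)k^{-d}\le\sqrt\rho$. Set
$$G_\rho=\bigcup_{i=1}^d\Big(k^{-d}\,\mathbb Z+k^{-d-i}\{-Bk,\dots,Bk\}\Big).$$
This set has $O(k^{d+1})=O(\rho^{-1/\alpha})$ points per unit interval.

First round every $z_i$ toward zero to a multiple of $k^{-d}$. The bias $\beta_0=\pi\cdot(v-z)$ satisfies $|\beta_0|\le k^{-d}$. Next, for $i=1,\dots,d$, add $uk^{-d-i}$ to coordinate $i$, where $u$ is $-\beta_{i-1}k^{d+i}/\pi(i)$ rounded toward zero to an integer. Call the new bias $\beta_i$. By induction, $|u|\le Bk$ and $|\beta_i|\le k^{-d-i}$.

The final bias is at most $k^{-2d}\le\rho$ in absolute value, and each coordinate has moved by at most $(B+1)k^{-d}$. ∎

Assume that $\sum_tS_t^{-\alpha}<\infty$. Choose dates $0=t_0<t_1<\cdots$ such that $\sum_{t>t_{k-1}}S_t^{-\alpha}\le16^{-k}$ for $k\ge2$. *Epoch $k$* consists of the periods $t_{k-1}<t\le t_k$.

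Fix parameters $R\ge1$ and $\rho\in(0,1]$, and put $R_k=2^kR$. In epoch $k$ the state is a score
$$Y_t\in\big(G_{\rho_t}\cap[-R_k,R_k]\big)\cup\{\pm R_k,\pm\infty\}.$$
This set has at most $C_1R_k\rho_t^{-1/\alpha}$ elements, where $C_1=C_1(\gamma,d)$. We choose
$$\rho_t=\min\{\rho,\ (C_1R_k/S_t)^\alpha\}.$$
Since $\alpha\le2$, the second terms in this minimum are summable. Hence the test has memory $(S_t)$, and $\bar\rho:=\sum_t\rho_t$ tends to $0$ with $\rho$. We assume that $\bar\rho\le1$.

Start from $Y_0=0$. In epoch $k$, apply the first relevant rule below.

1. An infinite score never changes.
2. If $p_t(\omega_t)q_t(\omega_t)=0$, set $Y_t$ to $+\infty$ if only $q_t(\omega_t)$ vanishes, to $-\infty$ if only $p_t(\omega_t)$ vanishes, and to $0$ if both do.
3. If $|Y_{t-1}|=R_k$, set $Y_t=Y_{t-1}$.
4. Otherwise, apply Lemma 1 with accuracy $\rho_t$ to $\pi(i)\propto\sqrt{p_t(i)q_t(i)}$ and $z_i=Y_{t-1}+\log(p_t(i)/q_t(i))$, taking $z_i=0$ where $\pi(i)=0$. Let $Y_t$ be $v_{\omega_t}$, truncated to $[-R_k,R_k]$.

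The rank is $T_t=\sigma(Y_t)$. In words, the tester adds up rounded log-likelihood ratios, and on reaching one of the *barriers* $\pm R_k$ she rests until the epoch ends. The test is recursive and anonymous.

Let $e_t=v_{\omega_t}-z_{\omega_t}$ when rule 4 applies, and $e_t=0$ otherwise. Put $Z_t=X_t+\sum_{u\le t}e_u$.

**Lemma 2.** *For every plan, the following hold under $f$.*

*(i) For every stopping time $s$ and every $x>0$, outside an event of probability at most $e^{1-x/2}$,*
$$\sum_{s<u\le t}(\ell_u+e_u)>2\sum_{s<u\le t}h_u-x\quad\text{for all }t\ge s .$$
*The same is true with the $e_u$ omitted.*

*(ii) There is a martingale $W_t$ with $EW_t^2\le\bar\rho$ and $\big|\sum_{u\le t}e_u-W_t\big|\le\bar\rho+\sqrt{2\bar\rho H_t}$.*

*Proof.* Condition on the past, and let $e(i)$ be the value of $e_t$ when $\omega_t=i$. By (1) and the inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$E\exp\big(-(\ell_t+e_t)/2\big)=\sum_i\sqrt{p_t(i)q_t(i)}\,\exp(-e(i)/2)\le(1-h_t)(1+\rho_t).$$
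Thus $\exp\sum_{s<u\le t}\big(h_u-\rho_u-(\ell_u+e_u)/2\big)$ is a nonnegative supermartingale. The maximal inequality gives (i). The same argument applies with the $e_u$ omitted.

For (ii), write
$$Ee_t=\sum_i\sqrt{p_t(i)q_t(i)}\,e(i)+\sum_i\sqrt{p_t(i)}\big(\sqrt{p_t(i)}-\sqrt{q_t(i)}\big)e(i).$$
By (1) and Cauchy–Schwarz, $|Ee_t|\le\rho_t+\sqrt{2h_t\rho_t}$. Also $e_t^2\le\rho_t$. Let $W_t$ be the sum of the conditionally centered errors, and apply Cauchy–Schwarz once more. ∎

**Theorem 1.** *Suppose that $\sum_tS_t^{-\alpha}<\infty$, and let $\eta>0$. There is an anonymous recursive test with memory $(S_t)$ such that, for every plan and under each of $f$ and $g$:*

*(a) almost surely $T_t$ converges, and its limit is $1$ (respectively, $0$) exactly when the limit of $\mathcal D_t$ is;*

*(b) with probability at least $1-\eta$, $|T_t-\mathcal D_t|\le\eta$ for all $t$.*

*In particular, the test is identifying.*

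*Proof.* By anonymity it suffices to work under $f$. For $k\ge0$, let $B_k$ be the event that $\sum_{t_k<u\le t}(\ell_u+e_u)>-R_k/2$ for all $t\ge t_k$. By Lemma 2, $B_k$ fails with probability at most $e^{1-R_k/4}$.

Call epoch $k$ *saturated* if $Y_{t_k}=\pm R_k$. After a saturated epoch, $Y$ has the increments of $Z$ until it next reaches a barrier. So if epoch $k$ is saturated and $B_k$ holds, then:

- the next barrier reached is an upper one, because $-\frac32R_k>-R_{k+1}$;
- if $Y_{t_k}=R_k$, then $Y\ge R_k/2$ until the end of the next saturated epoch, or forever if there is none.

(a) If some $X_t$ equals $+\infty$, then both tests equal $1$ from that date on. Assume that this does not happen.

On $\{H_\infty=\infty\}$, Lemma 2(i) gives $X_t,Z_t\to\infty$ almost surely. On $\{H_\infty<\infty\}$, the martingale $W_t$ converges and the conditional means of the $e_t$ are absolutely summable, so $Z_t-X_t$ has a finite limit. In both cases $Z_t$ converges in $(-\infty,\infty]$, and its limit is infinite exactly when that of $X_t$ is.

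If finitely many epochs are saturated, then $Y_t-Z_t$ is eventually constant, and we are done. Suppose that infinitely many are. By Borel–Cantelli, $B_k$ holds for all large $k$, so the two observations give $Y_t\to\infty$. Moreover, $Z$ rises by at least $R_k$ after each late saturated epoch $k$. Its limit therefore cannot be finite, and $X_t\to\infty$ too.

(b) Let $\tau$ be the first date at which $Y$ reaches a barrier or becomes infinite. Consider the event on which:

- every $B_k$ holds;
- Lemma 2(i) holds with $x=R/2$, both for $s=0$ (with and without the $e_u$) and for $s=\tau$;
- $\sup_t|W_t|\le\bar\rho^{1/4}$.

Its complement has probability at most $\sum_{k\ge0}e^{1-R_k/4}+3e^{1-R/4}+\sqrt{\bar\rho}$.

On this event $Y_t=Z_t$ before $\tau$, and $Y_t,Z_t\ge R$ from $\tau$ on. Hence $|\sigma(Y_t)-\sigma(Z_t)|\le e^{-R}$. If $H_t\ge R/2$, then $X_t,Z_t>R/2$, and so $|\sigma(Z_t)-\sigma(X_t)|\le e^{-R/2}$. If $H_t<R/2$, then Lemma 2(ii) bounds this difference by $\bar\rho^{1/4}+\bar\rho+\sqrt{R\bar\rho}$. Choose $R$ large and then $\rho$ small. ∎

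## 4. Necessity

We now show that no deterministic test can manage with less memory. Fix a test. A *plan from $(s,m)$* specifies the forecasts after date $s$, when the state at that date is $m$. Since the test is deterministic, its later states are functions of the outcomes, and a plan may depend on them.

**Definition 3.** A *$g$-potential* is a sequence of functions $V_t:M_t\to[0,1]$ such that
$$\sum_iq(i)\,V_t\big(\varphi_t(m,p,q,i)\big)\le V_{t-1}(m)$$
for all $t$, all $m\in M_{t-1}$ and all $p,q\in\Delta_\gamma$. An *$f$-potential* is defined in the same way, with weights $p(i)$.

We write $V_t$ also for the random variable $V_t(m_t)$. A $g$-potential measures evidence against the second expert: it cannot rise on average when he is correct. We will show that, with too little memory, it need not rise when he is wrong either.

**Definition 4.** The test is *forgetful* if there is $c>0$ such that the following holds, and also holds with $f$ and $g$ exchanged. For every $g$-potential $V$, date $s$ and $\zeta\in(0,1)$, there is a date $n>s$ such that from every $(s,m)$ some plan satisfies

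1. $\sum_{s<t\le n}h_t\ge c$ along every sequence of outcomes;
2. $E_fV_\tau\le V_s(m)+\zeta$ for every stopping time $\tau$ with values in $[s,n]$.

In the next two propositions the exchanged statement follows by symmetry.

**Proposition 1.** *If $\gamma=0$ and $\sum_t1/|M_t|=\infty$, then the test is forgetful.*

*Proof.* Put $a_t=\zeta/(2|M_t|)$ and choose $n$ with $\sum_{s<t\le n}a_t\ge2$. For $\theta\in[V_s(m),V_s(m)+\zeta]$, call period $t$ *safe* if the function $V_t$ takes no value in $(\theta,\theta+a_t]$. The set of $\theta$ for which $t$ is unsafe has length at most $\zeta/2$. By averaging, there is a $\theta$ for which the sum of $a_t$ over the safe periods in $(s,n]$ is at least $1$.

Let the first expert always predict outcome $1$ with certainty. The second expert does the same, except that in a safe period he moves probability $a_t$ to outcome $2$. In such a period $h_t=1-\sqrt{1-a_t}\ge a_t/2$, so condition 1 holds with $c=\frac12$.

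Under $f$ the outcome is always $1$. Suppose that $V_{t-1}\le\theta$. In an unsafe period, $V_t\le V_{t-1}$. In a safe period, $(1-a_t)V_t\le V_{t-1}$, so $V_t\le\theta+a_t$, and safety forces $V_t\le\theta$. Thus $V$ never exceeds $\theta$. ∎

With a positive floor there is a further difficulty. The tester can crowd her states near the values that the potential is likely to take, and she can move the crowded region over time. The next lemma shows that she gains little from this.

**Lemma 3.** *For every $\zeta>0$ there are $\Lambda,\kappa>0$ with the following property. Let $(x_t)_{t=s}^n$ be an adapted process in $[0,1]$. Write $\xi_t=x_t-x_{t-1}$ and $\mu_t=E_{t-1}\xi_t$. Let the numbers $\delta_t>0$ and the finite sets $C_t\subset[0,1]$ be deterministic, with*
$$\sum_t\delta_t^2\le1,\qquad\sum_t|C_t|\,\delta_t^3\le\kappa.$$
*Suppose that*

*(i) $\mu_t\le\delta_tE_{t-1}|\xi_t|$ always;*

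*(ii) $\mu_t\le\delta_tE_{t-1}\big[|\xi_t|\mathbf 1\{|\xi_t|>\Lambda\delta_t\}\big]$ whenever $\operatorname{dist}(x_{t-1},C_t)>\Lambda\delta_t$.*

*Then $E\sum_t\mu_t^+\le\zeta$.*

The proof is in Appendix A.1.

**Proposition 2.** *If $\gamma>0$ and $\sum_t|M_t|^{-2d/(d+1)}=\infty$, then the test is forgetful.*

*Proof.* Take $\Lambda$ and $\kappa$ from Lemma 3. For large $n$, put
$$\Sigma=\sum_{s<t\le n}|M_t|^{-\alpha},\qquad\delta_t=|M_t|^{-\alpha/2}\,\Sigma^{-1/2}.$$
Then
$$\sum_t\delta_t^2=1,\qquad \delta_t\le\Sigma^{-1/2},\qquad|M_t|\,\delta_t^{1+1/d}=\Sigma^{-1/\alpha}. \tag{2}$$
Let $c_0=2(1/d-\gamma)/\gamma$ and $J_t=\lfloor c_0/\delta_t\rfloor$. For large $n$ we have $J_t\ge c_0/(2\delta_t)\ge1$. For $0\le j\le J_t$, obtain $\pi^j\in\Delta_\gamma$ from the uniform distribution by moving mass $j\gamma\delta_t/2$ from outcome $2$ to outcome $1$.

The plan will use $(p_t,q_t)=(\pi^j,\pi^{j-1})$ for some $j$. Then $\|p_t-q_t\|_1=\gamma\delta_t$, so condition 1 holds with $c=\gamma^2/8$.

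Call $x\in[0,1]$ *crowded* in period $t$ if the function $V_t$ takes at least $J_t^{1/d}$ distinct values within distance $\Lambda\delta_t$ of $x$. Let $C_t$ be a maximal set of crowded points that are pairwise more than $\Lambda\delta_t$ apart. Every crowded point is within $\Lambda\delta_t$ of $C_t$. Each value of $V_t$ is that close to at most two points of $C_t$, so $|C_t|\le2|M_t|J_t^{-1/d}$. By (2), for large $n$,
$$\sum_t|C_t|\,\delta_t^3\le2(2/c_0)^{1/d}\,\Sigma^{-1/\alpha}\le\kappa .$$

We now choose $j$. Let $x=V_{t-1}(m_{t-1})$. If $x$ is crowded, take $j=1$. Otherwise, fewer than $J_t$ vectors $v\in\mathbb R^d$ can be formed from the values of $V_t$ within $\Lambda\delta_t$ of $x$. Since $\pi^j\cdot v$ is affine in $j$, each of these vectors satisfies
$$\pi^{j-1}\cdot v\le x<\pi^j\cdot v \tag{3}$$
for at most one $j\in\{1,\dots,J_t\}$. Take a $j$ for which none of them satisfies (3).

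It remains to verify the hypotheses of Lemma 3 for $x_t=V_t$ under $f$. Let $v_i=V_t(\varphi_t(m_{t-1},p_t,q_t,i))$, and let $i^*$ maximize $|v_i-x|$. Since $q_t\cdot v\le x$,
$$\mu_t\le\gamma\delta_t|v_{i^*}-x|\le\delta_t\,p_t(i^*)\,|v_{i^*}-x|.$$
This gives (i). It also gives (ii) when $|v_{i^*}-x|>\Lambda\delta_t$. If $x$ is not crowded and $|v_{i^*}-x|\le\Lambda\delta_t$, then $v$ violates (3), so $\mu_t\le0$ and (ii) holds again. Finally,
$$E_fV_\tau\le V_s(m)+E_f\sum_t\mu_t^+\le V_s(m)+\zeta.\qquad∎$$

Call a plan *divergent* if $\sum_th_t=\infty$ along every sequence of outcomes. The version of Lemma 2(i) without rounding errors does not involve any test. It shows that, for a divergent plan, $X_t\to\infty$ under $f$ and, by symmetry, $X_t\to-\infty$ under $g$. Divergent plans are therefore singular.

Let $\mathcal E$ be the event that $T_t>\frac12$ infinitely often.

**Proposition 3.** *If the test is forgetful, then $\inf f(\mathcal E)\le\sup g(\mathcal E)$, where both extrema are over divergent plans.*

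*Proof.* Let $A_s(m)$ be the infimum of $f(\mathcal E)$ over divergent plans from $(s,m)$. Let
$$U_s(m)=\sup E_g\big[A_\tau\mathbf 1\{T_\tau>\tfrac12\}\big],$$
where the supremum is over all plans from $(s,m)$ and all bounded stopping times $\tau\ge s$. Any first period can be followed by nearly optimal continuations. Hence $1-A$ is an $f$-potential and $U$ is a $g$-potential. Also, $U\ge A$ at every state whose rank exceeds $\frac12$.

We first show that $A\le U$ at every state. Concatenate the blocks of Definition 4 for the potential $U$, with tolerances $\zeta/2,\zeta/4,\dots$. This gives a divergent plan from $(s,m)$ under which $E_fU_\tau\le U_s(m)+\zeta$ for every bounded stopping time $\tau\ge s$.

Now let $\tau$ be the first date $t\ge s$ with $T_t>\frac12$. At $\tau$, switch to a divergent plan that attains $A_\tau$ within $\zeta$. The resulting plan is divergent, and $\mathcal E$ fails on $\{\tau=\infty\}$. By Fatou's lemma,
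$$A_s(m)\le E_f[A_\tau;\tau<\infty]+\zeta\le E_f[U_\tau;\tau<\infty]+\zeta\le U_s(m)+2\zeta .$$
Since $\zeta$ is arbitrary, $A\le U$.

Next, build a plan from date $0$ in rounds. Round $i$ starts with a block from Definition 4 for the $f$-potential $1-A$. This block lowers the conditional $g$-expectation of $A$ by at most $2^{-i}\zeta$. The round continues with a plan and a bounded stopping time $\tau_i$ that attain $U$ within $2^{-i}\zeta$, and it ends at $\tau_i$. Every round is finite and adds at least $c$ to $H_t$, so the plan is divergent.

Let $I_i$ be the indicator that $T_{\tau_j}>\frac12$ for all $1\le j\le i$, with $I_0=1$ and $\tau_0=0$. Since $A\le U$,
$$E_g[I_iA_{\tau_i}]\ge E_g[I_{i-1}A_{\tau_{i-1}}]-2^{1-i}\zeta .$$
Therefore $g(\mathcal E)\ge\lim_iE_gI_i\ge A_0(m_0)-2\zeta$. ∎

The three propositions give our second main theorem.

**Theorem 2.** *Suppose that $\sum_tS_t^{-\alpha}=\infty$. For every test with memory $(S_t)$ and every $\eta>0$, there is a singular plan for which*
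$$f\big(T_t>\tfrac12\text{ for all large }t\big)\le\tfrac12+\eta\qquad\text{or}\qquad g\big(T_t<\tfrac12\text{ for all large }t\big)\le\tfrac12+\eta .$$

*Proof.* The test is forgetful, by Proposition 1 or 2. If $\inf f(\mathcal E)\le\frac12$, some divergent plan satisfies the first inequality. Otherwise Proposition 3 gives a divergent plan with $g(\mathcal E)>\frac12$, and this plan satisfies the second. ∎

**Corollary 1.** *An identifying test with memory $(S_t)$ exists if and only if $\sum_tS_t^{-\alpha}<\infty$. For each $\eta\in(0,\frac12)$, the same condition is necessary and sufficient for approximating $\mathcal D$ in the sense of Theorem 1(b).*

## 5. Decisiveness in finite time

In this section $d=2$, and we identify a forecast with the probability of outcome $1$. A period is a *disagreement* if $|p_t-q_t|\ge\epsilon$. Let $N_n$ be the number of disagreements up to date $n$, and write $L=\log(1/\epsilon)$.

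**Definition 5.** A test is *$\epsilon$-decisive* if there is a finite $K$ such that, for every plan and every $n$,
$$f\big(N_n>K\text{ and }T_t\le\tfrac12\text{ for some }t\ge n\big)\le\epsilon,$$
$$g\big(N_n>K\text{ and }T_t\ge\tfrac12\text{ for some }t\ge n\big)\le\epsilon .$$

Theorem 3 of [12] provides a $K(\epsilon)$ such that, with $f$-probability at least $1-\epsilon$, either $N_n\le K$, or $\lim_t\mathcal D_t>1-\epsilon$ and $|\mathcal D_t-\mathcal D_n|<\epsilon$ for all $t\ge n$. For $\epsilon\le\frac16$, any test that satisfies this conclusion for both experts is $\epsilon$-decisive. The tests we construct below stop at rank $0$ or $1$, and they satisfy the stronger conclusion as well.

Let $S_\gamma(\epsilon)$ be the least $S$ for which some test with $|M_t|\le S$ for all $t$ is $\epsilon$-decisive on forecasts in $[\gamma,1-\gamma]$.

**Theorem 3.** *Fix $0\le\gamma\le\frac13$. There are constants $c,C>0$ such that, for all small $\epsilon$,*
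$$c\,\epsilon^{-3/2}\sqrt L\ \le\ S_\gamma(\epsilon)\ \le\ \begin{cases}C\epsilon^{-3/2}\sqrt L,&\gamma>0,\\ C\epsilon^{-3/2}L,&\gamma=0.\end{cases}$$

The upper bounds are proved in Appendix A.3. The lower bound rests on the next lemma, proved in Appendix A.2. It shows that a slight bending of the scale turns a potential with few values into a supermartingale under the other expert's measure. For $v\in\mathbb R^2$ we write $p\cdot v=pv_1+(1-p)v_2$.

**Lemma 4.** *There is an absolute constant $C_2$ with the following property. Let $\epsilon\le1/100$, let $W\subset[0,1]$ have at most $S$ points, and put $\Gamma=\exp(C_2S\epsilon^{3/2}\sqrt L)$. There is a concave function $\Phi$ on $[0,\infty)$, with $\Phi(0)=0$ and slopes in $[1,\Gamma]$, such that every $x\ge0$ admits $p,q\in[\frac13,\frac23]$ with $|p-q|=\epsilon$ and*
$$v\in W^2,\quad q\cdot v\le x\quad\Longrightarrow\quad p\cdot\big(\Phi(v_1),\Phi(v_2)\big)\le\Phi(x).$$

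*Proof of the lower bound in Theorem 3.* Consider an $\epsilon$-decisive test with $|M_t|\le S$ for all $t$. Let $V$ be a $g$-potential and let $\zeta>0$. We claim that from every $(s,m)$ there is a plan, with disagreements at an infinite deterministic set of dates, such that
$$E_fV_\tau\le\Gamma V_s(m)+\zeta\quad\text{for every bounded stopping time }\tau\ge s. \tag{4}$$

Choose $\zeta_i>0$ with $2\Gamma\sum_i\zeta_i\le\zeta$. By compactness of $[0,1]^S$, there are a set $W$ of at most $S$ points and dates $s<s_1<s_2<\cdots$ such that every value of $V_{s_i}$ is within $\zeta_i$ of $W$.

In period $s_i$, use the forecasts given by Lemma 4 for $x=V_{s_i-1}+\zeta_i$. Replacing the two possible next values by nearby points of $W$ shows that the conditional $f$-expectation of $\Phi(V)$ rises by at most $2\Gamma\zeta_i$. In all other periods let $p=q=\frac12$. Then it does not rise, by Jensen's inequality. Since $x\le\Phi(x)\le\Gamma x$, inequality (4) follows. By symmetry it also holds with $f$ and $g$ exchanged.

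Let $A_s(m)$ be the infimum of $f(\mathcal E)$ over plans from $(s,m)$ with infinitely many disagreements along every sequence of outcomes. Let $U_s(m)$ be the supremum, over all plans from $(s,m)$, of $g(T_t>\frac12\text{ for some }t\ge s)$. As before, $1-A$ is an $f$-potential and $U$ is a $g$-potential. Since $U=1$ wherever the rank exceeds $\frac12$, inequality (4) gives $A\le\Gamma U$.

Decisiveness gives $A_0(m_0)\ge1-\epsilon$. Apply the exchanged form of (4) to $1-A$. We obtain a plan and a date $n$ such that $N_n>K$ always and
$$E_g(1-A_n)\le\Gamma\epsilon+\zeta .$$
This plan can be continued arbitrarily after date $n$, so decisiveness also gives $E_gU_n\le\epsilon$. Hence $E_gA_n\le\Gamma\epsilon$.

Adding the two bounds and letting $\zeta\to0$ yields $\Gamma\ge1/(2\epsilon)$. Thus $C_2S\epsilon^{3/2}\sqrt L\ge L/2$. ∎

## 6. Concluding remarks

We have characterized the memory with which a deterministic tester can identify the informed expert, both for unrestricted forecasts and for a fixed positive floor. For binary outcomes we have also bounded the memory needed for decisiveness in finite time. Two questions remain open. One is the factor $\sqrt L$ in Theorem 3 when $\gamma=0$. The other is the criterion for identification when the floor tends to zero with time.

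### 6.1. Implications

The tests of Theorem 1 remember only their last rank, while Theorem 2 allows arbitrary hidden states. Corollary 1 therefore also says how finely graded a recursive comparison must be. A verdict with three values, or with any fixed number of values, cannot be updated so as to identify the informed expert in all singular cases.

Determinism cannot be dropped from Theorem 2. A tester with a private coin can round without bias to the multiples of $\sqrt{\rho_t}$, and Section 3 then applies with $\alpha=2$. For a deterministic tester, Nature's outcome serves as an imperfect substitute for that coin. The exponent $2d/(d+1)$, which increases to $2$ with the number of outcomes, measures how good the substitute is.

## Appendix A. Missing proofs

### A.1. Proof of Lemma 3

Put $P=E\sum_t\mu_t^+$, $Q=E\sum_t\xi_t^2$ and $a_t=E_{t-1}|\xi_t|$. Summing the identity
$$(1-x_t)^2-(1-x_{t-1})^2=\xi_t^2-2(1-x_{t-1})\xi_t$$
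gives $Q\le1+2P$. By (i) and Cauchy–Schwarz, $P\le\sqrt Q$. Hence $P<5/2$ and $Q\le6$. Since $E\sum_t\mu_t\ge-1$, we also have $E\sum_t|\mu_t|\le1+2P\le6$.

Let $x'$ be an independent copy of the process, with its own filtration. Put $u_t=x_t-x'_t$ and condition on both pasts. By Jensen's inequality,
$$E_{t-1}|u_t|\ge E_{t-1}|u_{t-1}+\xi_t|-|\mu_t'| .$$
The expectation on the right is at least $|u_{t-1}|-|\mu_t|$, and also at least $a_t-|u_{t-1}|$. Therefore
$$E_{t-1}|u_t|-|u_{t-1}|\ge(a_t-2|u_{t-1}|)^+-|\mu_t|-|\mu'_t|.$$
Summing over $t$ gives
$$\sum_tE(a_t-2|u_{t-1}|)^+\le13. \tag{5}$$

Set $\theta=\zeta/3$, $\Lambda=18/\zeta$ and $B=\lceil8\Lambda/\theta\rceil$. Call period $t$ *active* if $a_t>\theta\delta_t$ and $\operatorname{dist}(x_{t-1},C_t)\le\Lambda\delta_t$. Let $w_t$ be the probability of this event. Periods with $C_t=\emptyset$ have $w_t=0$, and we omit them from the sums involving $w_t$.

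Partition the closed $\Lambda\delta_t$-neighborhood of $C_t$ into at most $B|C_t|$ cells of diameter at most $\theta\delta_t/4$. With probability at least $w_t^2/(B|C_t|)$, both copies are active and lie in the same cell. In that event $a_t-2|u_{t-1}|\ge\theta\delta_t/2$. So (5) gives $\sum_t\delta_tw_t^2/|C_t|\le26B/\theta$. By Cauchy–Schwarz,
$$\sum_t\delta_t^2w_t\le\sqrt{26B\kappa/\theta}.$$

Finally,
$$\mu_t^+\le\theta\delta_t^2+\Lambda\delta_t^2\,\mathbf 1\{t\text{ is active}\}+\Lambda^{-1}E_{t-1}\xi_t^2 .$$
Indeed, if $a_t\le\theta\delta_t$, this follows from (i). If $\operatorname{dist}(x_{t-1},C_t)>\Lambda\delta_t$, it follows from (ii). In an active period it follows from (i), on splitting $|\xi_t|$ at the level $\Lambda\delta_t$.

Consequently $P\le\theta+\Lambda\sqrt{26B\kappa/\theta}+6/\Lambda$, which is at most $\zeta$ for small $\kappa$. ∎

### A.2. Proof of Lemma 4

Let $J=\lfloor1/(3\epsilon)\rfloor$ and $\pi_j=\frac13+j\epsilon$ for $0\le j\le J$. We first choose the finite set $\mathcal K$ of points at which $\Phi$ bends.

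*Essential intervals.* Order $W$ by starting anywhere and repeatedly taking the point farthest from those already taken. Let $r(w)$ be the distance from $w$ to the set of its predecessors, with $r=\infty$ for the first point. Then $r$ is nonincreasing along the order. For every $\rho>0$, each point of $W$ is within $\rho$ of a point with $r\ge\rho$.

Call an interval $I=[a,b]$, with $a<b$ in $W$, *essential* if $r(a),r(b)\ge\epsilon|I|/2$. Let $w$ be its later endpoint in the order, and put $k=\lceil\sqrt{L/\epsilon}\,\rceil$. Call an essential interval *long* if at least $k$ predecessors of $w$ lie within distance $|I|$ of $w$, and *short* otherwise.

Each $w$ is the later endpoint of fewer than $k$ short intervals, since otherwise the longest of them would be long. So there are at most $Sk$ short intervals.

*Choosing the bends.* An essential interval $I$ is *exposed at $x$* if $x\in I$ and $\operatorname{dist}(x,\mathcal K)>|I|/7$. Start with $\mathcal K=\emptyset$ and proceed in two stages.

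In the first stage, as long as some long interval $I$ is exposed at some $x$, add $x$ to $\mathcal K$. Consider its later endpoint $w$ together with $k$ predecessors within $|I|$ of $w$. All these points are within $2|I|$ of $x$, and all but the earliest satisfy $\epsilon|I|/2\le r\le2|I|$. Charge the addition to those $k$ points.

A given point $u$ is charged only when $|I|\in[r(u)/2,\,2r(u)/\epsilon]$. This range meets $O(L)$ dyadic ranges $[\rho,2\rho)$. Within one dyadic range, the added points that charge $u$ are more than $\rho/7$ apart and lie within $4\rho$ of $u$, so there are $O(1)$ of them. The first stage therefore ends after $O(SL/k)$ additions.

In the second stage, as long as at least $J/5$ short intervals are exposed at some $x$, add $x$ to $\mathcal K$ and charge those intervals. Each interval is charged at most $7$ times, so this stage makes at most $35Sk/J$ additions.

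In the end $|\mathcal K|=O(S\sqrt{\epsilon L})$, and fewer than $J/5$ essential intervals are exposed at any point.

Put $\lambda=50\epsilon$. Let $\Phi$ be piecewise linear with $\Phi(0)=0$ and final slope $1$, and let its slope be divided by $1+\lambda$ at each point of $\mathcal K$. Its slopes are at most $(1+\lambda)^{|\mathcal K|}$, which is at most $\Gamma$ for a suitable $C_2$.

*Choosing the forecasts.* Fix $x$. An interval $I=[a,b]$, with $a<b$ in $W$, *blocks* the index $j$ if $\beta:=(x-a)/|I|$ lies in $[\pi_{j-1},\pi_j)$.

Suppose that $I$ blocks $j$ and $\operatorname{dist}(x,\mathcal K)>|I|/6$. Move each endpoint by at most $\epsilon|I|$ to a point with $r\ge\epsilon|I|$. The new interval is essential and exposed at $x$, and the relative position of $x$ in it differs from $\beta$ by at most $2\epsilon$. Each exposed interval thus accounts for at most five indices.

Hence there is a $j\in\{1,\dots,J\}$ such that every interval $I$ blocking $j$ satisfies $\operatorname{dist}(x,\mathcal K)\le|I|/6$. Take $p=\pi_j$ and $q=\pi_{j-1}$.

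Let $v\in W^2$ satisfy $q\cdot v\le x$. If $p\cdot v\le x$, the conclusion follows from Jensen's inequality. Otherwise $I=[v_2,v_1]$ blocks $j$, so $I$ contains a point of $\mathcal K$ at some relative position $\theta\in[\frac16,\frac56]$. Put
$$F(u)=\frac{\Phi(v_2+u|I|)-\Phi(v_2)}{\Phi(v_1)-\Phi(v_2)} .$$
The bend at $\theta$ gives $F(\theta)/\theta\ge(1+\lambda)(1-F(\theta))/(1-\theta)$. Rearranging,
$$F(\theta)-\theta\ge\frac{\lambda\theta(1-\theta)}{1+\lambda\theta}\ge\frac\lambda{11}.$$
The function $F(u)-u$ is concave and vanishes at $0$ and $1$, and $\beta\in[\frac13,\frac23]$. Therefore $F(\beta)\ge\beta+\lambda/33\ge q+\epsilon=p$. This is the required inequality. ∎

### A.3. The upper bounds in Theorem 3

Both tests keep a score $x$, which starts at $0$ and moves only at disagreements. The rank is $\frac12$ until $|x|$ reaches a threshold. The test then stops forever, with rank $1$ if $x>0$ and rank $0$ if $x<0$.

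It suffices to prove two facts under $f$, uniformly over plans. The test stops at the lower threshold with probability at most $\epsilon/2$, and the expected number of moves is bounded. Markov's inequality then supplies $K$. The argument under $g$ is the same, with $x$ replaced by $-x$.

**A positive floor.** Put
$$n=\lceil(\epsilon L)^{-1/2}\rceil,\qquad h=\epsilon n,\qquad B=4/\gamma^2,\qquad s(y)=1+\operatorname{dist}(y,n\mathbb Z).$$
For small $\epsilon$ we have $h\le1$ and $n\ge\max\{B,\epsilon^{-1/3}\}$. The grid $G$ consists of two kinds of points, where $i,j,k$ range over the integers:

- the points $kn+ih$ with $|ih|\le2+1/\gamma$;
- the points $j+i\epsilon s(j)/8$ with $|i|\epsilon s(j)/8\le2h/\gamma$.

This grid is symmetric and has period $n$. The number of its points in one period is
$$O\Big(\frac1h+\sum_{j=0}^{n-1}\frac n{s(j)}\Big)=O\Big(\frac1{\epsilon n}+n\log n\Big)=O\big(\sqrt{L/\epsilon}\big).$$

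We claim that for every $x\in[kn,(k+1)n]$ and $\bar p\in[\gamma,1-\gamma]$ there are $a<x<b$ with $a,b\in G$ such that
$$\Big|\frac{x-a}{b-a}-\bar p\Big|\le\frac\epsilon8,\qquad[a,b]\subset[kn-B,\ (k+1)n+B]. \tag{6}$$
By translation and reflection we may assume that $k=0$ and $x\le\bar pn$. The function $b^*(y)=y+(x-y)/\bar p$ is affine, with slope in $[-1/\gamma,-\gamma]$. So it equals an integer $j\ge1$ at some $y\in[-1-1/\gamma,-1]$.

Round $y$ down to a multiple $a$ of $h$. Then $b^*(a)\in[j,j+h/\gamma]$. Round $b^*(a)$ up to a point $b\in j+(\epsilon s(j)/8)\mathbb Z$. Both $a$ and $b$ lie in $G$. Since $b-a\ge j+1\ge s(j)$, the first part of (6) holds. The second holds because $a\ge-3/\gamma$ and $b\le n+3/\gamma^2+1$.

At a disagreement, consider the outcome to which the first expert gives more probability than the second. Let $\bar p$ be the average of the two probabilities. The score moves to $b$ if this outcome occurs and to $a$ otherwise. Under $f$ it moves to $b$ with probability at least $\bar p+\epsilon/2$.

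Put $\lambda=\epsilon/(10B)$, and define $\Phi$ by
$$\Phi(0)=0,\qquad\Phi'(y)=\exp\Big(-\lambda\int_0^y\frac{du}{s(u)}\Big).$$
By (6), every $y\in(a,b)$ satisfies $\operatorname{dist}(y,\{a,b\})\le Bs(y)$. Let $z=2\operatorname{dist}(y,\{a,b\})/(b-a)$. Integrating from the midpoint shows that $\Phi'(y)/\Phi'(\frac{a+b}2)$ lies between $z^{B\lambda}$ and $z^{-B\lambda}$. The mean absolute deviation of this ratio from $1$ over $[a,b]$ is thus at most
$$\iota:=\int_0^1(z^{-B\lambda}-1)\,dz=\frac{B\lambda}{1-B\lambda}.$$
It follows that
$$\frac{\Phi(x)-\Phi(a)}{\Phi(b)-\Phi(a)}\le\frac{x-a}{b-a}+\frac\iota{1-\iota}\le\bar p+\frac\epsilon4 .$$
So each move raises $\Phi(x)$, in conditional $f$-expectation, by at least $\frac\epsilon4(\Phi(b)-\Phi(a))$.

Stop when $|x|\ge Un$, where $U=1+\lceil9/\lambda\rceil=O(1/\epsilon)$. The score stays in $[-(U+1)n,(U+1)n]$, so the test has $O(\epsilon^{-3/2}\sqrt L)$ states. On this finite set $\Phi$ is bounded, and its expected increase per move is bounded away from zero. This bounds the expected number of moves.

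Finally, $\Phi\le(U+1)n$ on this set. Since $\int_0^ndu/s(u)\ge\log n$, we also have $\Phi(-Un)\le-n^{1+\lambda(U-1)}\le-n^{10}$. By the maximal inequality, the test stops at the lower threshold with probability at most $(U+1)n^{-9}\le(U+1)\epsilon^3$. For small $\epsilon$ this is at most $\epsilon/2$.

**Unrestricted forecasts.** Put $k=\lceil\sqrt{40/\epsilon}\,\rceil$ and
$$G=k^{-3}\mathbb Z\ \cup\ \big(k^{-2}\mathbb Z+k^{-4}\{-k,\dots,k\}\big).$$
At a disagreement, choose an outcome whose average forecast probability $\bar p$ is at most $\frac12$, and call it *rare*. Then $\bar p\ge\epsilon/2$. Let $\nu=1$ if the first expert gives it more probability than the second, and $\nu=-1$ otherwise. Choose, in order:

- $a_0\in[2k^{-2},3k^{-2})$ with $x-\nu a_0\in k^{-2}\mathbb Z$;
- $b$ with $x+\nu b\in k^{-3}\mathbb Z$ and $0\le b-(1-\bar p)a_0/\bar p<k^{-3}$;
- $a=a_0+ik^{-4}$, with $i\in\{0,\dots,k-1\}$, such that $0\le\bar pb-(1-\bar p)a\le k^{-4}$.

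The last choice is possible because $\bar pb/(1-\bar p)\in[a_0,a_0+k^{-3})$. The score moves by $\xi=\nu b$ on the rare outcome and by $\xi=-\nu a$ on the other, so it stays in $G$.

Both $a$ and $\bar pb$ are at most $4k^{-2}$, and hence $|\xi|\le1$. Under $f$ the rare outcome has probability at most $2\bar p$, and
$$E\xi\ge\frac\epsilon2(a+b)-k^{-4},\qquad E\xi^2\le2\bar pb^2+a^2\le8k^{-2}(a+b).$$
Since $a+b\ge k^{-2}$ and $9k^{-2}\le\epsilon/4$,
$$Ee^{-\xi}\le1-E\xi+E\xi^2\le1-\frac{\epsilon}{4k^2}.$$

Stop when $|x|\ge\log(2/\epsilon)$. Then $e^{-x}$ is a bounded supermartingale whose expected decrease per move is bounded away from zero. So the expected number of moves is bounded, and the test stops at the lower threshold with probability at most $\epsilon/2$. The test has $O(k^3L)=O(\epsilon^{-3/2}L)$ states. ∎
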